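# Pessimism Meets Rounding: A Short Proof of the Guarantee for Offline Mean-Field Multi-Agent RL

Claude

*Autonomous unpublished manuscript*

**Abstract**

SAFARI (Chen et al., 2021) is a pessimistic kernel value iteration for offline mean-field multi-agent reinforcement learning. Its main theorem bounds the suboptimality of the learned policy by twice the expected penalty along an optimal trajectory. We give a short, self-contained proof for the same algorithm, the same penalty, and all three classes of kernel spectra. The only concentration tool is Hoeffding's lemma, applied on one fixed grid. The proof uses no self-normalized inequality, elliptical potential lemma, or spectrum-dependent entropy estimate. When the recorded agents generate the data, the theorem holds for any number $m$ of them. When they are only a sample from a hidden population, the published condition $m\ge\log(2/\delta)$ is insufficient. For that case we give a counterexample and prove corrected conditions.

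## 1 Introduction

Mean-field multi-agent reinforcement learning (MARL) describes a large population of interchangeable agents through the distribution of their states. In many applications the learner cannot experiment with the population and must rely on logged trajectories. Chen et al. (2021) introduced SAFARI for this setting. It fits each Bellman backup by kernel ridge regression on mean embeddings and subtracts an uncertainty penalty with coefficient $\beta$. Their Theorem 1 bounds its suboptimality without any coverage assumption.

The difficulty is that the regression target at one step is computed from the same trajectories as the regression itself. The published proof handles this with ten lemmas. It imports a kernel self-normalized inequality, an elliptical potential lemma, and an information gain theorem. It separately covers a ball of weights, an interval of coefficients, and a ball of operators. The resulting entropy depends on $\beta$, so an implicit inequality for $\beta$ must then be verified for each class of spectra.

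We replace this machinery by two observations. (1) After division by $\beta$, the penalized estimates belong to one class of functions with parameters in unit balls. Membership at step $h+1$ gives the confidence bound at step $h$, which in turn gives membership at step $h$. The same class contains the linear functionals that test the regression error, so scalar concentration suffices. (2) With $N$ trajectories, it is enough to keep $M$ feature coordinates, where the discarded tail has norm at most $M/N$, and round the parameters to multiples of $1/N$. Either $\beta$ is so large that Cauchy–Schwarz already gives the confidence bound, or this rounding costs only $\mathcal O(HM)$ for horizon $H$.

The outcome is one explicit sufficient condition, $\beta\ge 50HM\sqrt{\log(HN/\delta)}$, which all three published coefficients satisfy. One correction is unavoidable. If rewards come from an unobserved population of which only $m$ agents are sampled, the theorem as printed is false, and $m$ must grow with $N$. We prove the theorem in that setting with the condition on $m$ corrected.

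Section 2 discusses earlier proofs. Sections 3 and 4 recall the model and the algorithm. Section 5 states the theorem, Section 6 treats sampled populations, and Section 7 concludes. Appendix A contains the whole proof of the theorem.

## 2 Related Work

• **Pessimistic Value Iteration**. The passage from a confidence bound to a suboptimality bound is due to Jin et al. (2021), and our Step 4 is their argument in recursive form. Their kernel result avoids a union bound over value functions by splitting the data across steps. This changes the algorithm, whereas we analyze SAFARI as it stands.

• **Data-Dependent Regression Targets**. Jin et al. (2020) combine a cover of the value functions with the self-normalized inequality of Abbasi-Yadkori et al. (2011). Yang et al. (2020) extend this approach to kernels through spectral truncation. Chen et al. (2021) follow them, using the inequality of Chowdhury and Gopalan (2017). Covering estimates of this kind remain in use (Vakili and Olkhovskaya, 2023; Pavlovic et al., 2026).

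Several of our ingredients are known. Scalar concentration on a net is used to analyze least squares by Russo and Van Roy (2013), and value iteration by R. Wang et al. (2020) and Foster and Rakhlin (2023). Zanette et al. (2020) control the iterates of a randomized value iteration inductively on a good event. The Gram matrix splitting in our Lemma 1 comes from Vakili et al. (2021). Our proof still takes a union bound. Its contribution is the normalization and the choice of rank, which let a single grid, independent of $\beta$, do all the probabilistic work.

• **Mean-Field MARL**. L. Wang et al. (2020) analyze fitted Q-iteration with mean embeddings. Their bounds, and those of Makkar et al. (2026) for offline mean-field games, contain a population sampling error that more trajectories do not remove. Proposition 1 shows that such an error is unavoidable here.

**Notation:** We write $\|\cdot\|$ for Hilbert, Euclidean, and operator norms, and $\mathcal M(\mathcal S)$ for the probability measures on $\mathcal S$. The map $\operatorname{clip}_h$ projects a real number onto $[0,H-h+1]$. The average of $Q(\omega,\cdot)$ under $\pi_h(\cdot\mid\omega)$ is $\langle Q,\pi_h\rangle_{\mathcal A}$.

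## 3 Mean-Field Multi-Agent RL

The state space $\mathcal S$ and the action space $\mathcal A$ are compact. A meta state $\omega=(s,d_s)\in\Omega=\mathcal S\times\mathcal M(\mathcal S)$ consists of the state of a representative agent and the state distribution of the others. At step $h\le H$, the pair $z=(\omega,a)$ earns reward $r_h(z)\in[0,1]$, and the next meta state has density $p_h(\cdot\mid z)$ with respect to a fixed reference measure. Put
$$
(\mathbb P_hV)(z)=\int_\Omega V(\omega')\,p_h(\omega'\mid z)\,d\omega',\qquad \mathbb B_hV=r_h+\mathbb P_hV .
$$
A policy $\pi$ has values $V^\pi_{H+1}=0$ and $V_h^\pi=\langle\mathbb B_hV^\pi_{h+1},\pi_h\rangle_{\mathcal A}$. With $\pi^*$ an optimal policy, $\texttt{SubOpt}(\pi;\omega)=V_1^{\pi^*}(\omega)-V_1^\pi(\omega)$.

**Mean Embedding** Let $K$ be a continuous positive semidefinite kernel on $\Xi=\mathcal S\times\mathcal S\times\mathcal A\subset\mathbb R^d$, with Mercer expansion $K(x,x')=\sum_i\sigma_i\nu_i(x)\nu_i(x')$. We work in Mercer coordinates, so its feature map is $\psi(x)=(\sqrt{\sigma_i}\,\nu_i(x))_{i\ge1}\in\ell^2$. The mean embedding is $\mu(\omega,a)=\mathbb E_{s'\sim d_s}[\psi(s,s',a)]$, and the model is linear in it:
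$$
r_h(z)=\langle\mu(z),\theta_h\rangle,\qquad p_h(\omega'\mid z)=\langle\mu(z),v_h(\omega')\rangle .
$$
Consequently, for bounded measurable $V$,
$$
(\mathbb B_hV)(z)=\langle\mu(z),w_h(V)\rangle,\qquad w_h(V)=\theta_h+\int_\Omega V(\omega')\,v_h(\omega')\,d\omega'. \tag{1}
$$

## 4 Offline Pessimistic Value Iteration

At step $h$ of trajectory $n\le N$, the dataset records an action $a_h^n$, a reward $r_h^n$, and the states of the representative agent and $m$ others. Let $\widehat\omega_h^n$ be the meta state formed with the empirical distribution of those $m$ agents, and let $z_h^n=(\widehat\omega_h^n,a_h^n)$. We say that the recorded agents generate the data if the following conditions hold.

**(T)** For $h<H$, given $(z_h^j)_{j\le n}$ and $(\widehat\omega_{h+1}^j)_{j<n}$, the meta state $\widehat\omega_{h+1}^n$ has law $p_h(\cdot\mid z_h^n)$.

**(R)** The rewards are $r_h^n=r_h(z_h^n)$.

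This is the compliance condition of Jin et al. (2021), and it permits adaptive behavior policies. Condition (T) is the Markov property used in Lemma 5 of Chen et al. (2021). Section 6 relaxes both conditions.

**The Algorithm** Define $\Phi_h:\ell^2\to\mathbb R^N$ by $\Phi_hu=(\langle u,\mu(z_h^n)\rangle)_{n\le N}$. The Gram matrix is $K_h=\Phi_h\Phi_h^*$, and we put $\phi_h(z)=\Phi_h\mu(z)$.

> **Algorithm 1** (SAFARI with $\lambda=1$). Start from $\widehat V_{H+1}=0$. For $h=H,\dots,1$:
>
> 1. Form $y_h=(r_h^n+\widehat V_{h+1}(\widehat\omega_{h+1}^n))_{n\le N}$ and $\widetilde Q_h(z)=\phi_h(z)^\top(I+K_h)^{-1}y_h$.
> 2. Form $\Gamma_h(z)=\beta\big(\|\mu(z)\|^2-\phi_h(z)^\top(I+K_h)^{-1}\phi_h(z)\big)^{1/2}$.
> 3. Let $\widehat Q_h=\operatorname{clip}_h(\widetilde Q_h-\Gamma_h)$, let $\widehat\pi_h$ be greedy for $\widehat Q_h$, and let $\widehat V_h(\omega)=\max_a\widehat Q_h(\omega,a)$.

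Let $\Sigma_h=I+\Phi_h^*\Phi_h$ and $\widehat w_h=\Sigma_h^{-1}\Phi_h^*y_h$. The identity $\Sigma_h\Phi_h^*=\Phi_h^*(I+K_h)$ gives $\Phi_h^*(I+K_h)^{-1}=\Sigma_h^{-1}\Phi_h^*$, and hence $I-\Phi_h^*(I+K_h)^{-1}\Phi_h=\Sigma_h^{-1}$. Therefore
$$
\widetilde Q_h(z)=\langle\widehat w_h,\mu(z)\rangle,\qquad \Gamma_h(z)=\beta\,\|\Sigma_h^{-1/2}\mu(z)\|. \tag{2}
$$

## 5 Suboptimality of the Learned Policy

The assumptions are those of Chen et al. (2021), except that polynomial decay may have any exponent $\gamma>1$ instead of $\gamma\ge3+\mathcal O(1/d)$.

**Assumption 1** (Bounded Kernel)**.** $K(x,x)\le1$ on $\Xi$. In particular, $\|\mu(z)\|\le1$.

**Assumption 2** (Spectrum)**.** One of the following holds.

1. *(Finite Spectrum)* $\sigma_i=0$ for $i>\gamma$, where $\gamma$ is a positive integer.
2. *(Exponential Decay)* $\sigma_i\le C_1\exp(-C_2i^\gamma)$ with $C_1,C_2,\gamma>0$, and $\sup_i\|\nu_i\|_\infty\le1$.
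3. *(Polynomial Decay)* $\sigma_i\le Ci^{-\gamma}$ with $C>0$ and $\gamma>1$, and $\sup_i\|\nu_i\|_\infty\le1$.

**Assumption 3** (Bounded Weights)**.** $\|\theta_h\|\le1$ and $\int_\Omega\|v_h(\omega')\|\,d\omega'\le\sqrt{d_{\rm eff}}$ for every $h$. Here $d_{\rm eff}$ is the supremum of $\log\det(I+G)$ over Gram matrices $G$ of $N$ mean embeddings.

Throughout, $\delta\in(0,1)$ and $\iota=\log(HN/\delta)\ge\log2$.

**Theorem 1** (Chen et al., 2021, Theorem 1)**.** Let Assumptions 1–3, (T), and (R) hold, with any $m\ge1$. Run Algorithm 1 with
$$
\beta=\begin{cases}
c\max\{d,\gamma\}H\sqrt{\log(\max\{d,\gamma\}HN/\delta)}&\textit{(Finite Spectrum)}\\[2pt]
cH\sqrt{d\,\iota^{1+2/\gamma}}&\textit{(Exponential Decay)}\\[2pt]
cN^{\frac{d+1}{d+\gamma}}H\sqrt{d\,\iota}&\textit{(Polynomial Decay),}
\end{cases}
$$
where $c$ is large enough in terms of the constants in Assumption 2. With probability at least $1-\delta$, simultaneously for all $\omega\in\Omega$,
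$$
\texttt{SubOpt}(\widehat\pi;\omega)\le2\sum_{h=1}^H\mathbb E_{\pi^*}\big[\Gamma_h(\omega_h,a_h)\mid\omega_1=\omega\big]. \tag{3}
$$

**Remark 1.** We have made three conventions of the original explicit.

- It writes $|r_h|\le1$, but clipping at zero requires nonnegative rewards. If $H=1$ and all rewards are negative, a valid penalty makes $\widehat Q_1\equiv0$, so every policy is greedy.
- The constant $c$ may depend on $\gamma$, as do the constants in its Lemma 6.
- The condition $\iota\ge\log2$ excludes only $H=N=1$ with $\delta>1/2$, where the displayed $\beta$ can be arbitrarily close to zero.

**Role of the Kernel Spectrum** Let $P_M$ be the projection of $\ell^2$ onto its first $M$ coordinates. The proof uses Assumption 2 and the formula for $\beta$ only to find an integer $M\ge1$ such that
$$
\sup_z\|\mu(z)-P_M\mu(z)\|\le\frac MN\qquad\text{and}\qquad\beta\ge50HM\sqrt\iota . \tag{4}
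$$
Thus (3) holds for every fixed $\beta$ satisfying (4). Neither the dimension $d$ nor the volume of $\Xi$ is needed. Under polynomial decay, for example, a coefficient of order $HN^{2/(\gamma+1)}\sqrt\iota$ suffices.

**Technical Overview** Consider the functions $\langle w,\mu\rangle-\|A\mu\|$ with $\|w\|,\|A\|\le1$. Under (4), they are approximated by a grid with $M^2+M$ coordinates. Hoeffding's lemma on this grid bounds the correlation between one such function and the transition noise generated by another. Taking the first function to be linear turns the normal equations into a confidence bound. That bound also yields $\|\widehat w_h\|\le\beta$, so the argument can be repeated at the preceding step.

## 6 Sampling from a Hidden Population

Chen et al. (2021) also regard the recorded agents as a sample from an infinite population. There is then a hidden meta state $\omega_h^n$, with the same representative agent as $\widehat\omega_h^n$, and the reward is $r_h^n=r_h(\omega_h^n,a_h^n)$. Given $(\omega_h^n,a_h^n)$, the other $m$ recorded states are independent draws from the hidden distribution. The transitions can be specified in two ways.

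**(S1)** The recorded meta states satisfy (T). This is the combination used in the original proof.

**(S2)** The hidden meta states satisfy (T) in place of the recorded ones. Given all hidden meta states and actions, the recorded states are independent draws from their respective distributions.

The following example has $H=1$ and satisfies both specifications.

**Proposition 1.** Let $H=1$, $N\ge32$, and $m<N/(64\beta^2)$. There are two sampling models with a common rank-two kernel, both satisfying Assumptions 1–3, and a meta state $\omega$ with the following property. For every learning rule, (3) fails at $\omega$ with probability at least $1/4$ in one of the two models.

Take $\delta=1/5$ and $m=3\ge\log(2/\delta)$. The published coefficient is $\mathcal O(\sqrt{\log N})$, so the published statement fails for large $N$, whatever the constant $c$. The gap is in inequality (ii) of equation (26) of Chen et al. (2021), where Cauchy–Schwarz is applied without its factor $\sqrt N$.

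**Proposition 2.** Theorem 1 remains true with (T) and (R) replaced by either of the following:

1. (S1) and $m\ge8N\log(4HN/\delta)/\beta^2$;
2. (S2) and $m\ge5000N\log(2JHN/\delta)$.

Here $J$ is the size of a $1/(27\sqrt N)$-net of $\mathcal A$ for the pseudometric $\sup_{s,s'}\|\psi(s,s',a)-\psi(s,s',a')\|$.

A finite net exists by continuity and compactness, and one can take $J=|\mathcal A|$ for a finite action set. By Proposition 1, the first threshold is optimal in general up to a constant and its logarithm. Both propositions are proved in Appendix B.

## 7 Conclusion

The SAFARI guarantee follows from one grid, Hoeffding's lemma, and backward induction. The kernel spectrum enters only through the rank $M$ in (4). The number of recorded agents is unrestricted when they generate the data, but must grow with $N/\beta^2$ when they only sample the population that generates the rewards.

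## A Proof of Theorem 1

We use Hoeffding's lemma (Hoeffding, 1963): a centered random variable $X$ with values in an interval of length $L$ satisfies $\mathbb Ee^{tX}\le e^{t^2L^2/8}$ for all real $t$.

**Step 1: Choosing the Rank.** We first verify (4). For a finite spectrum, take $M=\gamma$. In the other two cases, Jensen's inequality and $\|\nu_i\|_\infty\le1$ give $\|\mu(z)-P_M\mu(z)\|^2\le\sum_{i>M}\sigma_i$. Below, $C'$ and $c'$ depend only on the constants in Assumption 2.

- Under exponential decay, the tail is at most $C'e^{-C_2M^\gamma/2}$. This is at most $e^{-2\iota}\le N^{-2}$ for some positive integer $M\le c'\iota^{1/\gamma}$.
- Under polynomial decay, the tail is at most $CM^{1-\gamma}/(\gamma-1)$. This is at most $M^2/N^2$ for some positive integer $M\le c'N^{2/(\gamma+1)}$. Moreover $\frac2{\gamma+1}\le\frac{d+1}{d+\gamma}$, since $(d-1)(\gamma-1)\ge0$.

Thus (4) holds once $c\ge50\max\{1,c'\}$, and the three cases play no further role. Write $P=P_M$. Since $\sqrt\iota\ge4/5$, we have $HM\le\beta/40$.

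**Lemma 1.** If $0\le V\le H-1$, then $\|w_h(V)\|\le\beta/8$.

*Proof.* Split a Gram matrix of $N$ embeddings as $G=G'+G''$, according to $\mu=P\mu+(\mu-P\mu)$. Then $G'$ has at most $M$ nonzero eigenvalues, each at most $N$, and $\operatorname{tr}G''\le M^2/N$. By concavity of $\log\det$,
$$
\log\det(I+G)\le\log\det(I+G')+\operatorname{tr}\big((I+G')^{-1}G''\big)\le M\log(1+N)+\frac{M^2}N\le4M^2\iota .
$$
Hence (1) gives $\|w_h(V)\|\le1+(H-1)\sqrt{d_{\rm eff}}\le2HM\sqrt\iota\le\beta/8$. □

**Step 2: Concentration on One Grid.** Let $\mathcal F$ consist of the functions
$$
f_{w,A}(z)=\langle w,\mu(z)\rangle-\|A\mu(z)\|,\qquad\|w\|\le1,\quad\|A\|\le1,
$$
where $w\in\ell^2$ and $A$ is an operator on $\ell^2$. For continuous functions $f,g$ of $z$, define
$$
V_{h,f}(\omega)=\max_a\operatorname{clip}_h\big(\beta f(\omega,a)\big),\qquad g[h]=\big(g(z_h^n)\big)_{n\le N},
$$
$$
\Delta_h(f)=\Big(V_{h+1,f}(\widehat\omega_{h+1}^n)-(\mathbb P_hV_{h+1,f})(z_h^n)\Big)_{n\le N}.
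$$
In particular, $V_{H+1,f}=0$ and $\Delta_H(f)=0$. The values lie in $[0,H]$, and clipping and maximization are 1-Lipschitz. Therefore
$$
\|\Delta_h(f)\|\le H\sqrt N,\qquad\|\Delta_h(f)-\Delta_h(f')\|\le2\beta\sqrt N\,\|f-f'\|_\infty. \tag{5}
$$

**Lemma 2.** With probability at least $1-\delta/2$, for all $h$ and all $f,g\in\mathcal F$ with $\|g[h]\|\le1$,
$$
\langle g[h],\Delta_h(f)\rangle\le\beta/2 .
$$

*Proof.* If $\beta\ge2H\sqrt N$, this follows from (5) and Cauchy–Schwarz. So assume $\beta<2H\sqrt N$, which also gives $M\le\sqrt N/20$.

• **Rounding.** Let $\mathcal F_0$ consist of the functions $\langle w_0,P\mu\rangle-\|B_0P\mu\|$, where all entries of $w_0\in\mathbb R^M$ and $B_0\in\mathbb R^{M\times M}$ are multiples of $1/N$ in $[-1,1]$. Since $2N+1\le e^{3\iota}$,
$$
|\mathcal F_0|\le(2N+1)^{M^2+M}\le e^{6M^2\iota}.
$$
Every $f_{w,A}\in\mathcal F$ is uniformly within $3M/N$ of a member of $\mathcal F_0$. Indeed, replacing $\mu$ by $P\mu$ costs at most $2M/N$. The resulting function is $\langle Pw,P\mu\rangle-\|BP\mu\|$, where $B=(PA^*AP)^{1/2}$ is an $M\times M$ matrix of norm at most one. Rounding the entries to the nearest multiple of $1/N$ then moves each of $Pw$ and $B$ by at most $M/(2N)$ in norm.

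• **Union Bound.** Fix $h$ and $f_0,g_0\in\mathcal F_0$, and put $S=\langle g_0[h],\Delta_h(f_0)\rangle$. Under the conditioning in (T), the $n$-th entry of $g_0[h]$ is known, and that of $\Delta_h(f_0)$ is centered in an interval of length $H$. Applying Hoeffding's lemma successively for $n=N,\dots,1$ gives
$$
\mathbb E\exp\big(tS-t^2H^2\|g_0[h]\|^2/8\big)\le1 .
$$
Markov's inequality with $t=\beta/(4H^2)$ yields
$$
\Pr\big(S>\beta/8,\ \|g_0[h]\|^2\le2\big)\le e^{-\beta^2/(64H^2)}\le e^{-16M^2\iota}.
$$
The union of these events over $(h,f_0,g_0)$ has probability at most $He^{-4M^2\iota}\le\delta/2$. Suppose that none of them occurs.

• **Removing the Rounding.** Given $f,g$ as in the lemma, let $f_0,g_0$ be their approximations in $\mathcal F_0$. Then $\|g[h]-g_0[h]\|\le3M/\sqrt N\le3/20$, so $\|g_0[h]\|^2\le2$. By (5),
$$
\begin{aligned}
\langle g[h],\Delta_h(f)\rangle
&=\langle g_0[h],\Delta_h(f_0)\rangle+\langle g[h]-g_0[h],\Delta_h(f_0)\rangle+\langle g[h],\Delta_h(f)-\Delta_h(f_0)\rangle\\
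&\le\frac\beta8+3HM+\frac{6\beta M}{\sqrt N}\le\frac\beta8+15HM\le\frac\beta2 .\qquad\square
\end{aligned}
$$

**Step 3: The Confidence Bound by Induction.** Work on the event of Lemma 2. Suppose that $\widehat V_{h+1}=V_{h+1,f}$ for some $f\in\mathcal F$. This holds for $h=H$, since both sides vanish. Put $w=w_h(\widehat V_{h+1})$ and define $\varepsilon_h\in\mathbb R^N$ by
$$
y_h=\Phi_hw+\Delta_h(f)+\varepsilon_h. \tag{6}
$$
By (1) and (R), $\varepsilon_h=0$. We use only $\|\varepsilon_h\|\le\beta/4$, so that the argument also serves Proposition 2.

The definition of $\widehat w_h$ gives $\Sigma_h(\widehat w_h-w)=\Phi_h^*(\Delta_h(f)+\varepsilon_h)-w$. Take any $u$ with $\langle u,\Sigma_hu\rangle=\|u\|^2+\|\Phi_hu\|^2\le1$. Then $g=f_{u,0}$ belongs to $\mathcal F$, and $g[h]=\Phi_hu$ has norm at most one. Lemmas 1 and 2 give
$$
\langle u,\Sigma_h(\widehat w_h-w)\rangle=\langle g[h],\Delta_h(f)\rangle+\langle g[h],\varepsilon_h\rangle-\langle u,w\rangle\le\frac\beta2+\frac\beta4+\frac\beta8 .
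$$
Taking the supremum over $u$,
$$
\|\Sigma_h^{1/2}(\widehat w_h-w)\|\le7\beta/8. \tag{7}
$$
Since $\Sigma_h\succeq I$ and $\|w\|\le\beta/8$, it follows that $\|\widehat w_h\|\le\beta$. By (2),
$$
(\widetilde Q_h-\Gamma_h)/\beta=f_{\widehat w_h/\beta,\;\Sigma_h^{-1/2}}\in\mathcal F .
$$
Thus $\widehat V_h$ has the required form, and (7) holds at every step. By Cauchy–Schwarz, (1), and (2),
$$
|\widetilde Q_h-\mathbb B_h\widehat V_{h+1}|\le\Gamma_h\qquad\text{on }\Omega\times\mathcal A,\text{ for all }h. \tag{8}
$$

**Step 4: Pessimism.** By (8), $\widetilde Q_h-\Gamma_h$ lies between $\mathbb B_h\widehat V_{h+1}-2\Gamma_h$ and $\mathbb B_h\widehat V_{h+1}$. The upper endpoint belongs to $[0,H-h+1]$, so clipping preserves both bounds:
$$
\mathbb B_h\widehat V_{h+1}-2\Gamma_h\le\widehat Q_h\le\mathbb B_h\widehat V_{h+1}.
$$
Also $\widehat V_h=\langle\widehat Q_h,\widehat\pi_h\rangle_{\mathcal A}\ge\langle\widehat Q_h,\pi_h^*\rangle_{\mathcal A}$. Hence
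$$
\begin{aligned}
V_h^{\widehat\pi}-\widehat V_h&\ge\big\langle\mathbb P_h(V_{h+1}^{\widehat\pi}-\widehat V_{h+1}),\widehat\pi_h\big\rangle_{\mathcal A},\\
V_h^{\pi^*}-\widehat V_h&\le\big\langle2\Gamma_h+\mathbb P_h(V_{h+1}^{\pi^*}-\widehat V_{h+1}),\pi_h^*\big\rangle_{\mathcal A}.
\end{aligned}
$$
All values vanish at step $H+1$. Iterating the first inequality gives $V_1^{\widehat\pi}\ge\widehat V_1$. Iterating the second bounds $V_1^{\pi^*}-\widehat V_1$ by the right-hand side of (3). This proves Theorem 1. □

## B Proofs for Sampled Populations

### B.1 Proof of Proposition 1

Let $\mathcal S=\mathcal A=[-1,1]$ and $\psi(s,s',a)=(1,as')/\sqrt2$. If the population has mean $\bar s$, then $\mu(\omega,a)=(1,a\bar s)/\sqrt2$. The two models have weights $\theta^\pm=(1,\pm1)/\sqrt2$, so their rewards are $r^\pm=(1\pm a\bar s)/2$.

For the transition, fix a probability density $q$ and let $v_1=(\sqrt2\,q,0)$. Repeating a unit-norm embedding $N$ times shows that $d_{\rm eff}\ge\log(1+N)\ge2$. Thus Assumptions 1–3 hold.

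In every training episode, let the population be uniform on $\{-1,1\}$ and let the action be $1$. Sample the recorded agents independently across episodes. All rewards equal $1/2$, so the data have the same law in both models.

Let $\omega$ have its population concentrated at $1$. A policy with mean action $\bar a$ at $\omega$ has suboptimalities $(1-\bar a)/2$ and $(1+\bar a)/2$ in the two models. At least one of these is at least $1/2$.

Let $Z_n$ be $\sqrt m$ times the mean of the $m$ sampled states in episode $n$. Then $\mathbb EZ_n=0$, $\mathbb EZ_n^2=1$, and $\mathbb EZ_n^4\le3$. Therefore
$$
W=\frac1N\sum_{n=1}^N\begin{pmatrix}1&Z_n\\Z_n&Z_n^2\end{pmatrix}\qquad\text{satisfies}\qquad\mathbb E\|W-I\|_{\rm F}^2\le\frac4N .
$$
By Markov's inequality, $W\succeq I/2$ with probability at least $1-16/N\ge1/2$. On this event, with $D=\operatorname{diag}(1,m^{-1/2})$,
$$
\Sigma_1=I+\frac N2DWD\succeq\frac N{4m}I,\qquad\text{so}\qquad2\Gamma_1\le4\beta\sqrt{m/N}<\frac12 .
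$$
For every outcome in this event, (3) fails in at least one model. One of the two failure probabilities is therefore at least $1/4$. □

### B.2 Proof of Proposition 2

It suffices to check that Lemma 2 remains valid and that, outside a further event of probability $\delta/2$, the residual in (6) satisfies $\|\varepsilon_h\|\le\beta/4$ at each step of the induction.

**Case 1: (S1).** Lemma 2 is unchanged, and $\varepsilon_h^n=r_h(\omega_h^n,a_h^n)-r_h(z_h^n)$. Condition on $(\omega_h^n,a_h^n)$. By linearity, $r_h(z_h^n)$ is an average of $m$ independent variables in $[0,1]$, namely the rewards at the sampled point masses. Their mean is $r_h(\omega_h^n,a_h^n)$. Hoeffding's inequality gives $\Pr(|\varepsilon_h^n|>t)\le2e^{-2mt^2}$. By a union bound, with probability at least $1-\delta/2$,
$$
\|\varepsilon_h\|^2\le\frac{N\log(4HN/\delta)}{2m}\le\frac{\beta^2}{16}\qquad\text{for all }h .
$$

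**Case 2: (S2).** Redefine the $n$-th entry of $\Delta_h(f)$ as
$$
V_{h+1,f}(\omega_{h+1}^n)-(\mathbb P_hV_{h+1,f})(\omega_h^n,a_h^n),
$$
and continue to evaluate $g[h]$ at the recorded pairs. By (S2), this entry remains centered when $z_h^1,\dots,z_h^n$ are added to the hidden conditioning variables in (T). The bounds (5) also persist, so the proof of Lemma 2 applies unchanged. The residual in (6) is now
$$
\varepsilon_h^n=V_{h+1,f}(\widehat\omega_{h+1}^n)-V_{h+1,f}(\omega_{h+1}^n)+\langle w,\mu(\omega_h^n,a_h^n)-\mu(z_h^n)\rangle .
$$
Let $\eta=\max_{h,n}\sup_a\|\mu(\widehat\omega_h^n,a)-\mu(\omega_h^n,a)\|$. Every $f\in\mathcal F$ is 2-Lipschitz in $\mu$, and $\|w\|\le\beta/8$. Hence $|\varepsilon_h^n|\le17\beta\eta/8$, and it suffices to show $\eta\le1/(9\sqrt N)$.

Fix $h,n,a$, condition on $\omega_h^n$, and let $X=\|\mu(\widehat\omega_h^n,a)-\mu(\omega_h^n,a)\|$. Independence gives $\mathbb EX^2\le1/m$, and changing one sampled state changes $X$ by at most $2/m$. For a function of $m$ independent variables with these bounded differences, McDiarmid's (1989) inequality states that $\Pr(X>\mathbb EX+t)\le e^{-mt^2/2}$.

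Put $\ell=\log(2JHN/\delta)\ge1$. With probability at least $1-\delta/2$, for all $h,n$ and all $J$ actions in the net,
$$
X\le\frac{1+\sqrt{2\ell}}{\sqrt m}\le\sqrt{\frac{6\ell}m}\le\frac1{27\sqrt N}.
$$
Passing from the net to an arbitrary action adds at most $2/(27\sqrt N)$. Thus $\eta\le1/(9\sqrt N)$, as required. □
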